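\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\Mcal}{\mathcal{M}}
\newcommand{\Pcal}{\mathcal{P}}
\newcommand{\Xcal}{\mathcal{X}}
\newcommand{\RBM}{\operatorname{RBM}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\title{A Short Proof of the Approximation Error Bound\\
for Restricted Boltzmann Machines}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of a theorem of Mont\'ufar, Rauh and Ay:
a Restricted Boltzmann Machine with $n$ visible and $m\le 2^{n-1}-1$ hidden
units approximates every distribution on $\{0,1\}^n$ to within Kullback-Leibler
divergence $n-k-(m+1)/2^k$, where $k=\lfloor\log(m+1)\rfloor$. The approximation
is explicit. Cut the cube into $2^k$ equal faces, bisect the $m+1-2^k$ most
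probable ones, and average the target over the two halves of each resulting
face. The proof uses no induction, no information projections and no result on
multi-information.
\end{abstract}

\section{Introduction}

A Restricted Boltzmann Machine (RBM)~\cite{Smolensky,FH} is a network of $n\ge1$
visible and $m\ge0$ hidden binary units in which every interaction joins a
visible unit to a hidden one. Weights $W\in\mathbf{R}^{m\times n}$ and biases
$B\in\mathbf{R}^n$, $C\in\mathbf{R}^m$ determine the distribution
\begin{equation}\label{eq:rbm}
 q(v)=\frac1Z\sum_{h\in\{0,1\}^m}\exp\big(h^\top Wv+C^\top h+B^\top v\big),
 \qquad v\in\Xcal:=\{0,1\}^n,
\end{equation}
where $Z$ makes the total mass one. As in~\cite{MRA}, the model $\RBM_{n,m}$ is
the closure of the set of these distributions.

With enough hidden units the model contains every distribution~\cite{LRB}, and
$m=2^{n-1}-1$ is enough~\cite{MA}; see~\cite{MR} for a later improvement. For
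smaller $m$, Mont\'ufar, Rauh and Ay~\cite[Theorem~5.1]{MRA} proved the error
bound stated in the abstract. Their proof has four parts:
\begin{enumerate}
\item $\RBM_{n,m}$ contains the mixtures of $m+1$ product distributions with
 disjoint supports.
\item The information projection onto such a mixture model can be computed
 block by block.
\item The maximal divergence from an independence model is given by a theorem
 of Ay and Knauf~\cite{AK}.
\item An induction on $n$ bounds the divergence from the union of these mixture
 models over all partitions with prescribed block sizes. Each step matches the
 blocks in one half of the cube with groups of blocks in the other half.
\end{enumerate}

The closest later work is by Mont\'ufar and Morton~\cite[Section~5]{MM}. They
reduce the first part to an algebraic identity and estimate the error with a
fixed partition model. For binary units this gives
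$n-1-\lfloor\log(m+1)\rfloor$, which is the full bound only when $m+1$ is a power
of two. For general $m$ the only proof we know of goes through the induction
of~\cite{MRA}; see the surveys \cite[Theorem~8]{MRA2} and
\cite[Section~7]{Review}.

In this paper the last three parts are replaced by one pointwise inequality and
the fact that the $r$ most probable of $2^k$ faces partitioning the cube carry
mass at least $r/2^k$. For the first part we use the identity of~\cite{MM}, with
its proof. Two further ideas have earlier sources: that one product distribution
can serve two blocks of a partition model appears in~\cite{MM} and
\cite[Section~3.1]{MRA2}, and the induction of~\cite{MRA} already places the
smaller blocks where the target has more mass. Our contribution is to make this
placement in a single step, which yields the full bound for every $m$ directly.

Section~\ref{sec:error} fixes the measure of error, and Section~\ref{sec:models}
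defines product functions and partition models. Section~\ref{sec:mixtures} places
the required mixtures in $\RBM_{n,m}$. The theorem is proved in
Section~\ref{sec:main}. The Appendix contains two supplements on which the proof
does not depend.

\section{Approximation Error}\label{sec:error}

Write $\Pcal$ for the set of probability distributions on $\Xcal$, and $\log$ for
the logarithm to base two. For $p,q\in\Pcal$ and a closed model
$\Mcal\subseteq\Pcal$, the Kullback-Leibler divergence and the maximal
approximation error are
\[
 D(p\|q)=\sum_{v:\,p(v)>0}p(v)\log\frac{p(v)}{q(v)},
 \qquad
 D_\Mcal=\sup_{p\in\Pcal}\ \min_{q\in\Mcal}D(p\|q).
\]
To bound $D_\Mcal$ from above it suffices to name one good $q\in\Mcal$ for each
$p$. We never need to find the best one.

\section{Model Classes}\label{sec:models}

\subsection{Product functions}

A \emph{face} is a subset $F\subseteq\Xcal$ obtained by fixing the values of some
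coordinates. We write $\chi_A$ for the indicator function of a set $A$. A
\emph{product function} is a function
\[
 f(v)=\phi_1(v_1)\cdots\phi_n(v_n),\qquad \phi_i\colon\{0,1\}\to[0,\infty).
\]
For example, $\chi_F(v)\phi(v_n)$ is a product function for every face $F$ and
every $\phi\ge0$. The strictly positive product functions are exactly the
functions $\exp(w^\top v+c)$. Every product function is a limit of strictly
positive ones, as one sees by adding a small constant to each $\phi_i$.

\subsection{Partition models}

Let $\xi$ be a partition of $\Xcal$, and let $\xi(v)$ be the block containing $v$.
The \emph{partition model} of $\xi$ consists of the distributions that are
constant on blocks. Averaging any $p\in\Pcal$ over the blocks gives such a
distribution,
\[
 p_\xi(v):=\frac{p(\xi(v))}{|\xi(v)|}.
\]
The following estimate is standard; compare~\cite{MatusAy}.

\begin{lemma}\label{lem:average}
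$D(p\|p_\xi)\le\sum_v p(v)\log|\xi(v)|$.
\end{lemma}

\begin{proof}
Since $v\in\xi(v)$, we have $p_\xi(v)\ge p(v)/|\xi(v)|$.
\end{proof}

\section{Mixtures that RBMs can represent}\label{sec:mixtures}

The next statement is from~\cite[Theorem~4.1]{MRA}. The identity that proves it
is from~\cite[Section~5]{MM}.

\begin{theorem}\label{thm:mixtures}
Let $q=f_0+f_1+\dots+f_m\in\Pcal$, where all $f_j$ are product functions and
$f_1,\dots,f_m$ have pairwise disjoint supports. Then $q\in\RBM_{n,m}$.
\end{theorem}

\begin{proof}
Carrying out the sum over $h$ shows that the distributions~\eqref{eq:rbm} are the
normalizations of the functions $g_0\prod_{j=1}^m(1+g_j)$, where $g_0,\dots,g_m$
are arbitrary strictly positive product functions. Because $\RBM_{n,m}$ is closed,
we may allow $g_1,\dots,g_m$ to have zeros. For any strictly positive product
function $g_0$ we can therefore take $g_j=f_j/g_0$. As $f_if_j=0$ for
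$1\le i<j\le m$,
\[
 g_0\prod_{j=1}^m\Big(1+\frac{f_j}{g_0}\Big)=g_0+f_1+\dots+f_m.
\]
The normalization of this function lies in $\RBM_{n,m}$ and tends to $q$ as
$g_0\to f_0$.
\end{proof}

\section{The Maximal Error of RBMs}\label{sec:main}

\begin{theorem}[Mont\'ufar, Rauh and Ay~\cite{MRA}]\label{thm:main}
If $0\le m\le 2^{n-1}-1$, then
\begin{equation}\label{eq:main}
 D_{\RBM_{n,m}}
 \le n-\lfloor\log(m+1)\rfloor-\frac{m+1}{2^{\lfloor\log(m+1)\rfloor}}
 \le (n-1)-\log(m+1)+0.1.
\end{equation}
If $m\ge2^{n-1}-1$, then $D_{\RBM_{n,m}}=0$. If $0\le\epsilon\le1$ and
$m\ge2^{(n-1)(1-\epsilon)+0.1}-1$, then
$D_{\RBM_{n,m}}\le\epsilon D_{\RBM_{n,0}}$.
\end{theorem}

The case $n=3$, $m=2$ shows the idea. Keep $p$ unchanged on the more probable of
the two faces $\{v_1=0\}$ and $\{v_1=1\}$, and average it over $v_2$ on the other.
This costs at most one bit on a set of mass at most $\frac12$. The resulting
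bound $\frac12$ is the exact value of $D_{\RBM_{3,2}}$, by
\cite[Proposition~6.3]{SM}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $p\in\Pcal$ and $m+1\le2^{n-1}$, and write $m+1=2^k+r$ with $0\le r<2^k$. Cut
$\Xcal$ into $2^k$ faces according to the values of $v_1,\dots,v_k$. Let $U$ be
the union of the $r$ most probable of these faces, with ties broken arbitrarily,
so that
\[
 p(U)\ge r/2^k.
\]
Bisect each of these $r$ faces according to $v_{k+1}$. We now have a partition of
$\Xcal$ into $m+1$ faces $F_0,\dots,F_m$. None of them fixes $v_n$, because
$k\le n-1$, and $k\le n-2$ if $r>0$. Let $\xi$ be the partition obtained by
bisecting every $F_j$ according to $v_n$.

On $F_j$ the average $p_\xi$ depends only on $v_n$, so $\chi_{F_j}p_\xi$ is a
product function. Hence $p_\xi=\sum_j\chi_{F_j}p_\xi$ belongs to $\RBM_{n,m}$ by
Theorem~\ref{thm:mixtures}. The blocks of $\xi$ have $2^{n-k-2}$ elements inside
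$U$ and $2^{n-k-1}$ elements outside $U$, so Lemma~\ref{lem:average} gives
\[
 D(p\|p_\xi)\le n-k-1-p(U)\le n-k-1-\frac r{2^k}=n-k-\frac{m+1}{2^k}.
\]
This is the main bound, the first inequality in~\eqref{eq:main}.

The other assertions follow from it. With $x=(m+1)/2^k$, the second inequality
in~\eqref{eq:main} reads $1-x+\log x\le0.1$. The left side is concave and has its
maximum $0.086\ldots$ at $x=1/\ln2$.

At $m=2^{n-1}-1$ the main bound is zero. The error remains zero for larger $m$,
since an extra hidden unit with zero weights does not change~\eqref{eq:rbm}.

Consequently, $m\ge2^{(n-1)(1-\epsilon)+0.1}-1$ implies
$D_{\RBM_{n,m}}\le\epsilon(n-1)$, and it remains to check that
$D_{\RBM_{n,0}}\ge n-1$. Let $p$ be uniform on the two states
$\mathbf0=(0,\dots,0)$ and $\mathbf1=(1,\dots,1)$. Every $q\in\RBM_{n,0}$ is the
product of its marginals $q_i$, so
$q(\mathbf0)q(\mathbf1)=\prod_iq_i(0)q_i(1)\le4^{-n}$. Therefore
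$D(p\|q)=-1-\frac12\log\big(q(\mathbf0)q(\mathbf1)\big)\ge n-1$.
\end{proof}

\section{Conclusion}

The bound of Mont\'ufar, Rauh and Ay is met by a block average of the target,
found by sorting $2^k$ marginal probabilities once. This average reproduces the
joint law of $k+1$ coordinates, reproduces one more coordinate on the event $U$,
and replaces the others by fair coins. Each coin costs at most one bit. The shape
of the bound is then easy to read: between consecutive powers of two, each new
hidden unit adds one face to $U$ and raises its guaranteed mass by $2^{-k}$.

\appendix
\section{Appendix}

\paragraph{Arbitrary block sizes.}
The induction in~\cite[Lemma~5.2]{MRA} treats faces of any dimensions $n_j\ge0$
with $\sum_j2^{n_j}=2^n$. This generality is also available without induction.
Take one partition of $\Xcal$ into faces $F_j$ of these dimensions, for instance
consecutive lexicographic intervals in order of decreasing size. Translate it
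modulo two by a vector $u\in\Xcal$, and bisect each face of positive dimension
along a free coordinate to obtain $\xi$. Then $p_\xi$ is a mixture of product
distributions supported in the faces $F_j+u$, and Lemma~\ref{lem:average} gives
\[
 D(p\|p_\xi)\le\sum_{j:\,n_j>1}(n_j-1)\,p(F_j+u).
\]
The mean of $p(F_j+u)$ over all $u$ is $2^{n_j-n}$. Some $u$ therefore gives
divergence at most $\sum_{j:\,n_j>1}(n_j-1)2^{n_j-n}$, which is the bound of that
lemma.

\paragraph{Few hidden units.}
Selecting the most probable states, instead of the most probable faces, gives a
smaller bound when $m$ is much smaller than $2^n$.

\begin{proposition}
Let $1\le m<2^n$, and let $t>0$ be the solution of $t+1+\ln t=\ln(2^n/m)$. Then
$D_{\RBM_{n,m}}\le t/\ln2$.
\end{proposition}

With $d=n-\log m$, this bound is $d-\log d+O(1)$ as $d\to\infty$, whereas the
bound~\eqref{eq:main} is $d+O(1)$.

\begin{proof}
Given $p\in\Pcal$, let $S$ consist of the $m$ most probable states, and put
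$s=1-p(S)<1$. The distribution $q=s2^{-n}+\chi_Sp$ is a constant plus $m$ point
masses, so it lies in $\RBM_{n,m}$ by Theorem~\ref{thm:mixtures}. If $s=0$, then
$q=p$, so assume $s>0$. On $S$ we have $q\ge p$. Outside $S$ we have
$p(v)\le(1-s)/m$ and $q(v)=s2^{-n}$. Using $\ln y\le y-1$, we obtain
\[
 D(p\|q)\ln2\le s\ln\frac{(1-s)2^n}{sm}
 =s(t+1)+s\ln\frac{(1-s)t}{s}
 \le s(t+1)+(1-s)t-s=t. \qedhere
\]
\end{proof}

\end{document}
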